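\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Ia}{\mathscr{I}_{\alpha}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Forward Projection for Relative $\alpha$-Entropy\\ Without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimization of relative $\alpha$-entropy $\Ia$ in its first argument is studied on general measure spaces. The minimizer, called the forward $\Ia$-projection, is known to exist and to be unique on closed convex sets. Here convexity is replaced by a weaker condition that is necessary and sufficient for a unique and stable projection. For $\alpha<1$, projections on a closed set exist, are unique, and vary continuously if and only if the midpoint of any two normalized densities in the set dominates a member of the set. No compactness is assumed, a stability estimate with the best exponent is obtained, and on countable alphabets continuity is automatic. For $\alpha>1$, a uniform version of the reversed domination is shown to be equivalent to existence, uniqueness, and uniform stability. As an application, for $\alpha>1$, projections on a graphical model exist and are unique for all state spaces if and only if the graph is chordal and $\alpha$ exceeds the number of its maximal cliques.
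\end{abstract}

\section{Introduction}

A standard way to update a prior $R$, on learning that the true probability measure lies in a set $\E$, is to choose the member of $\E$ with the least relative entropy from $R$. Csisz\'ar \cite{Csi} showed that this rule is well defined when $\E$ is convex and closed in total variation. Relative $\alpha$-entropy $\Ia(P,R)$ is a one-parameter extension of relative entropy that measures the cost of mismatch in guessing and in compression with exponential costs \cite{Sun}. Its minimizer over $P\in\E$ is called the forward $\Ia$-projection of $R$ on $\E$. When $R$ is uniform, this is the maximizer of R\'enyi entropy.

The basic theorem on these projections is due to Kumar and Sundaresan \cite[Th.~8]{KS}: if the densities of $\E$ form a convex and closed subset of $L^\alpha(\mu)$, then every $R$ at finite divergence has a unique projection. Kumar and Sason \cite[Th.~1]{KSa} proved a counterpart for R\'enyi divergence. The two problems are equivalent through escort measures \cite{KaS}, and their result amounts to a weakening of the closedness hypothesis. Both theorems assume convexity. They therefore say nothing about product measures, Markov chains, or other models defined by conditional independence.

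Our aim is to find out how much convexity is needed. We obtain the following.
\begin{itemize}
\item For $\alpha<1$ and any $\sigma$-finite $\mu$, we characterize the closed sets on which the projection exists, is unique, and is continuous in $R$. We call these sets \emph{convexlike}. On them the projection obeys a stability estimate whose exponent cannot be improved. If $\mu$ is purely atomic, existence and uniqueness alone characterize them.
\item For $\alpha>1$, we characterize the closed sets on which the projection exists, is unique, and is stable uniformly in $R$. Convex sets satisfy our conditions in both ranges of $\alpha$, so \cite[Th.~8]{KS} is a special case.
\item For $\alpha>1$, we determine the graphical models that have unique projections whatever the state spaces. The graph must be chordal, and $\alpha$ must exceed the number of maximal cliques. For Markov chains of length $n\ge2$, the condition is $\alpha>n-1$.
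\item We show that projections on decreasing sets converge, which answers a question in \cite[Sec.~VII]{KS}.
\end{itemize}

Converses to projection theorems have a long history. In Hilbert space, a set with a unique and continuous nearest point map is convex \cite{Asp}, and a recent preprint \cite{BS} shows that continuity cannot be omitted. In $\mathbb{R}^n$, uniqueness forces convexity for the Bregman distances of supercoercive Legendre functions \cite{BWYY}. Closer to our setting is the finite-dimensional work of Z\u{a}linescu \cite{Zal}, who relates uniqueness of minimizers of positive linear costs on a set $A$ to convexity of $A+\mathbb{R}^n_+$. For finite alphabets and $\alpha<1$, our converse can be assembled from that work and the theorem of Arrow, Barankin, and Blackwell \cite{ABB}, and we claim no novelty for that case. On a general measure space the sets are not compact, and for $\alpha<1$ the space $L^\alpha(\mu)$ is not locally convex. Earlier results on product measures \cite{LP,TH} are discussed in Section~\ref{sec:graph}.

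Section~\ref{sec:def} contains the definitions, and Section~\ref{sec:main} the main theorem. Section~\ref{sec:graph} treats graphical models, and Section~\ref{sec:nested} decreasing sets. Section~\ref{sec:end} lists what is left open. Auxiliary statements are proved in the Appendix.

\section{The Relative $\alpha$-Entropy and Convexlike Sets}
\label{sec:def}

Fix a $\sigma$-finite measure space $(\X,\mathcal{X},\mu)$ and $\alpha>0$, $\alpha\ne1$. Put $\rho=1/\alpha-1$, and write
\[
\|u\|=\Big(\int|u|^\alpha d\mu\Big)^{1/\alpha},\qquad \ip{u}{w}=\int uw\,d\mu .
\]
The letters $P,Q,R$ denote probability measures whose densities $p,q,r$ lie in $L^\alpha(\mu)$. Inequalities between functions hold almost everywhere, and logarithms are natural. The \emph{normalized density} of $P$ is $\hat p=p/\|p\|$, and the escort measure $P'$ has density $\hat p^{\alpha}$. The relative $\alpha$-entropy is
\begin{equation}
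\label{eq:def}
\Ia(P,R)=\frac1\rho\log\ip{\hat p}{w_R},\qquad w_R:=\hat r^{\,\alpha-1}.
\end{equation}
For $\alpha<1$ we take $w_R=\infty$ on $\{r=0\}$, with $0\cdot\infty=0$. The quantity (\ref{eq:def}) equals the R\'enyi divergence $D_{1/\alpha}(P'\|R')$, so it is unchanged if $\mu$ is multiplied by a constant.

For a set $\E$ of probability measures, let $\Ia(\E,R)=\inf_{P\in\E}\Ia(P,R)$. Call $R$ \emph{admissible} if this is finite. A member of $\E$ that attains the infimum is then a \emph{projection} of $R$. With
\[
\A=\{\hat p\colon P\in\E\},
\]
the problem is to minimize $\ip{\cdot}{w_R}$ over $\A$ if $\alpha<1$, and to maximize it if $\alpha>1$.

The set $\A$ lies in $\Sp=\{u\ge0\colon\|u\|=1\}$, which is complete under the metric
\[
V(u,v)=\frac12\int|u^\alpha-v^\alpha|\,d\mu .
\]
We write $V(P,Q)$ for $V(\hat p,\hat q)$; this is the total variation distance between the escorts. On $\Sp$, convergence in $V$ and in $L^\alpha(\mu)$ coincide. Indeed, each gives a.e.\ convergence along subsequences, and a.e.\ convergence to a member of $\Sp$ gives both, by generalized dominated convergence. For $\alpha>1$, the bounds $|a-b|^\alpha\le|a^\alpha-b^\alpha|\le\alpha|a-b|(a^{\alpha-1}+b^{\alpha-1})$ and H\"older's inequality yield
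\begin{equation}
\label{eq:mazur}
\tfrac12\|u-v\|^\alpha\le V(u,v)\le\alpha\|u-v\|,\qquad u,v\in\Sp .
\end{equation}
We call $\E$ \emph{escort-closed} if $\A$ is closed in $\Sp$.

\begin{definition}[Convexlike sets]
For $\alpha<1$, the set $\E$ is \emph{convexlike} if for all $u_0,u_1\in\A$ there is $u\in\A$ with
\[
u\le\frac{u_0+u_1}{2}.
\]
For $\alpha>1$, the set $\E$ is \emph{uniformly convexlike} if for each $\epsilon>0$ there is $\eta(\epsilon)>0$ such that, for all $u_0,u_1\in\A$ with $V(u_0,u_1)\ge\epsilon$, there is $u\in\A$ with
\[
u\ge(1+\eta(\epsilon))\,\frac{u_0+u_1}{2}.
\]
The function $\eta$ is called a \emph{gain} of $\E$.
\end{definition}

The idea of comparing a mixture pointwise with a member of the family comes from Fan's minimax theorem \cite{Fan}. We shall use it together with a standard bound on the power mean $M_\theta(a,b)=\big(\frac12(a^\theta+b^\theta)\big)^{1/\theta}$.

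\begin{lemma}
\label{lem:mean}
For $\theta>0$, $\theta\ne1$, there is $c_\theta>0$ with the following property. If $f,g$ are probability densities on any measure space and $v=\frac12\int|f-g|$, then
\[
\int M_\theta(f,g)\ge1+c_\theta v^2\quad(\theta>1),\qquad
\int M_\theta(f,g)\le1-c_\theta v^2\quad(\theta<1).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:mean}.
\end{IEEEproof}

The lemma applies to the midpoint $m$ of $u_0,u_1\in\Sp$, because $m^\alpha=M_{1/\alpha}(u_0^\alpha,u_1^\alpha)$. The hypotheses of \cite[Th.~8]{KS} imply ours.

\begin{proposition}
\label{prop:convex}
If the densities of $\E$ form a closed subset of $L^\alpha(\mu)$, then $\E$ is escort-closed. If $\E$ is convex, then it is convexlike for $\alpha<1$. For $\alpha>1$ it is uniformly convexlike, with gain $c_{1/\alpha}\epsilon^2/\alpha$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:convex}.
\end{IEEEproof}

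\section{Existence, Uniqueness, and Stability of the Forward $\Ia$-Projection}
\label{sec:main}

We first show that two nearly optimal measures are close to each other. This estimate takes the place of the Apollonius inequality of \cite[Prop.~6]{KS}.

\begin{proposition}
\label{prop:key}
Let $R$ be admissible and $d=\Ia(\E,R)$. Let $P_0,P_1\in\E$ satisfy $\Ia(P_i,R)\le\tau<\infty$.
\begin{itemize}
\item[(a)] If $\alpha<1$ and $\E$ is convexlike, then $c_{1/\alpha}V(P_0,P_1)^2\le(e^{\rho\tau}-e^{\rho d})^\alpha$.
\item[(b)] If $\alpha>1$, $\E$ has gain $\eta$, and $V(P_0,P_1)\ge\epsilon>0$, then $\log(1+\eta(\epsilon))\le|\rho|(\tau-d)$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Put $w=w_R$ and $m=(\hat p_0+\hat p_1)/2$.

(a) If $z\ge0$ and $\ip{z}{w}<\infty$, then $z^\alpha=(zw)^\alpha\hat r^{\,\alpha(1-\alpha)}$. H\"older's inequality gives
\begin{equation}
\label{eq:holder}
\int_F z^\alpha d\mu\le\ip{z}{w}^\alpha R'(F)^{1-\alpha},\qquad F\in\mathcal{X}.
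\end{equation}
Choose $u\in\A$ with $u\le m$. By Lemma~\ref{lem:mean}, subadditivity of $t\mapsto t^\alpha$, and (\ref{eq:holder}),
\[
c_{1/\alpha}V(P_0,P_1)^2\le\int(m^\alpha-u^\alpha)\,d\mu\le\int(m-u)^\alpha d\mu\le\ip{m-u}{w}^\alpha .
\]
Now use $\ip{m}{w}\le e^{\rho\tau}$ and $\ip{u}{w}\ge e^{\rho d}$.

(b) Choose $u\in\A$ with $u\ge(1+\eta(\epsilon))m$. As $\rho<0$, we have $e^{\rho d}\ge\ip{u}{w}\ge(1+\eta(\epsilon))e^{\rho\tau}$.
\end{IEEEproof}

When $R$ has exactly one projection, we denote it by $\Pi(R)$. The conclusion of \cite[Th.~8]{KS} is the property
\begin{itemize}
\item[(U)] every admissible $R$ has exactly one projection on $\E$.
\end{itemize}
Our main result is the following.

\begin{theorem}[Characterization of sets with a unique and stable projection]
\label{thm:main}
Let $\E$ be nonempty and escort-closed.

(a) For $\alpha<1$, the following are equivalent.
\begin{itemize}
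\item[(a1)] $\E$ is convexlike.
\item[(a2)] (U) holds, and $V(P_n,\Pi(R))\to0$ whenever $R$ is admissible, $P_n\in\E$, and $\Ia(P_n,R)\to\Ia(\E,R)$.
\item[(a3)] (U) holds, and $V(\Pi(R_n),\Pi(R))\to0$ whenever $R$ is admissible, $R_n\ll R$, and $dR_n/dR\to1$ uniformly.
\end{itemize}
If $\mu$ is purely atomic, they are equivalent to (U) alone. When they hold, $Q=\Pi(R)$ satisfies
\begin{equation}
\label{eq:stab}
c_{1/\alpha}V(P,Q)^2\le\big(e^{\rho\Ia(P,R)}-e^{\rho\Ia(Q,R)}\big)^\alpha,\qquad P\in\E .
\end{equation}

(b) For $\alpha>1$, the following are equivalent.
\begin{itemize}
\item[(b1)] $\E$ is uniformly convexlike.
\item[(b2)] (U) holds, and for each $\epsilon>0$ there is $\delta>0$ such that $V(P,\Pi(R))\le\epsilon$ for all admissible $R$ and all $P\in\E$ with $\Ia(P,R)\le\Ia(\E,R)+\delta$.
\end{itemize}
If $\X$ is finite, they are equivalent to (U) alone.
\end{theorem}

\begin{remark}
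The Pythagorean inequality $\Ia(P,R)\ge\Ia(P,Q)+\Ia(Q,R)$ cannot serve as the stability estimate beyond convex sets. After exponentiation and multiplication by $\|p\|$ it is linear in $p$, so it passes from $\E$ to the convex hull of $\E$. If it holds for an $R$ in that hull, then the choice $P=R$ gives $R=Q\in\E$.
\end{remark}

\begin{remark}
Steps 2 and 3 in the proof of (a3)$\Rightarrow$(a1) approximate a minimal point of a convex set by minimizers of strictly positive functionals. This is a density statement of the kind introduced in \cite{ABB}; see \cite{DDM} for its infinite-dimensional versions and their limitations. We prove the form that we need, since our convex set need not be weakly compact.
\end{remark}

\begin{IEEEproof}
\emph{Sufficiency of (a1) and (b1)}: Let $R$ be admissible and $d=\Ia(\E,R)$. For $\tau>d$, the set
\[
\A(\tau)=\{\hat p\colon P\in\E,\ \Ia(P,R)\le\tau\}
\]
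is nonempty. It is closed in $\Sp$, by Fatou's lemma if $\alpha<1$ and by H\"older's inequality if $\alpha>1$. By Proposition~\ref{prop:key}, its diameter tends to $0$ as $\tau\downarrow d$. Since $\Sp$ is complete, these sets have exactly one common point. This proves (U) and (a2). For $\alpha>1$ the bound on the diameter depends only on $\tau-d$, which proves (b2). Inequality (\ref{eq:stab}) is Proposition~\ref{prop:key}-(a) with $\tau=\Ia(P,R)$.

\smallskip
\emph{(a2)$\Rightarrow$(a3)}: For large $n$ we have $t_n^{-1}w_R\le w_{R_n}\le t_nw_R$, with constants $t_n\to1$. So $R_n$ is admissible, and the normalized density $u_n$ of $\Pi(R_n)$ satisfies $\ip{u_n}{w_R}\le t_n^2\inf_{u\in\A}\ip{u}{w_R}$. Now apply (a2).

\smallskip
\emph{(a3)$\Rightarrow$(a1)}: Fix $u_0,u_1\in\A$ with midpoint $m$. We transfer the problem to a Banach space adapted to this pair. Let $D=\{m>0\}$, let $\nu$ be the finite measure $m^\alpha d\mu$ on $D$, and set
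\[
B=\{f\in L^1(\nu)\colon fm\in\A\},
\]
where $fm$ is taken to be $0$ off $D$. Since
\[
\int|fm-gm|^\alpha d\mu=\int|f-g|^\alpha d\nu\le\nu(D)^{1-\alpha}\|f-g\|_{L^1(\nu)}^\alpha ,
\]
the set $B$ is closed in $L^1(\nu)$. Let $K$ be its closed convex hull. The members of $K$ are nonnegative, and $1\in K$ because $u_0/m$ and $u_1/m$ are in $B$. We must find $g\in B$ with $g\le1$, for then $gm\in\A$ and $gm\le m$.

Let $\Phi$ be the set of $\phi\in L^\infty(\nu)$ with positive essential infimum. For $\phi\in\Phi$, let $R_\phi$ have density proportional to $m\phi^{1/(\alpha-1)}$. This is possible because $m\in L^1(\mu)\cap L^\alpha(\mu)$. The function $w_{R_\phi}$ is a constant multiple of $m^{\alpha-1}\phi$ on $D$ and is infinite off $D$. Hence, for $u\in\A$, the integral $\ip{u}{w_{R_\phi}}$ is finite exactly when $u=fm$ with $f\in B$, and it is then the same multiple of $\int f\phi\,d\nu$. By (U), the latter integral has a unique minimizer $f_\phi$ on $B$. By linearity and continuity, $f_\phi$ is also a minimizer on $K$.

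\emph{Step 1: $f_\phi$ is the only minimizer on $K$.} Let $f\in K$ be any minimizer. Take a bounded $\psi\ge0$ and $t>0$. Then
\[
\int f_{\phi+t\psi}\,(\phi+t\psi)\,d\nu\le\int f\,(\phi+t\psi)\,d\nu,\qquad
\int f_{\phi+t\psi}\,\phi\,d\nu\ge\int f\phi\,d\nu .
\]
Subtraction gives $\int f_{\phi+t\psi}\psi\,d\nu\le\int f\psi\,d\nu$. As $t\downarrow0$, we have $dR_{\phi+t\psi}/dR_\phi\to1$ uniformly. So (a3) gives $f_{\phi+t\psi}\to f_\phi$ a.e.\ along a sequence of values of $t$. By Fatou's lemma, $\int f_\phi\psi\,d\nu\le\int f\psi\,d\nu$. Since $\psi$ is arbitrary, $f_\phi\le f$. Both functions have the same integral against $\phi>0$, so they are equal.

\emph{Step 2: a minimal point and its approximants.} The set $\{f\in K\colon f\le1\}$ is nonempty, convex, closed, and bounded in $L^2(\nu)$. By weak compactness, $\int f\,d\nu$ attains its minimum on this set, say at $g$. Then
\begin{equation}
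\label{eq:minimal}
f\in K,\quad f\le g\quad\Longrightarrow\quad f=g .
\end{equation}
For $n\ge1$, define on $L^1(\nu)$ the convex continuous function
\[
F_n(f)=\int f\,d\nu+n\int(f-g)^+d\nu .
\]
It is nonnegative on the complete metric space $K$. Ekeland's variational principle \cite{Eke} provides $f_n\in K$ such that $F_n(f_n)\le F_n(g)$ and $f_n$ minimizes
\[
J_n(f)=F_n(f)+\tfrac12\|f-f_n\|_{L^1(\nu)}
\]
over $K$. A minimizer of a continuous convex function over a convex set also minimizes, over that set, some subgradient of the function at that point \cite[Sec.~2.9]{ZalB}. So $J_n$ has a subgradient $\phi_n\in L^\infty(\nu)$ at $f_n$ such that $f_n$ minimizes $\int f\phi_n\,d\nu$ over $K$. For every $z\ge0$ in $L^1(\nu)$,
\[
-\int z\phi_n\,d\nu\le J_n(f_n-z)-J_n(f_n)\le-\frac12\int z\,d\nu .
\]
Thus $\phi_n\ge1/2$, and Step 1 shows that $f_n=f_{\phi_n}\in B$.

\emph{Step 3: convergence.} From $F_n(f_n)\le\int g\,d\nu$ we get $\int(f_n-g)^+d\nu\to0$. The functions $g_n=\min(f_n,g)$ lie between $0$ and $g$. Along a subsequence they converge weakly in $L^2(\nu)$, and so in $L^1(\nu)$, to some $f\le g$. Since $f_n-g_n=(f_n-g)^+$, the $f_n$ have the same weak limit. Hence $f\in K$, and $f=g$ by (\ref{eq:minimal}). Along this subsequence,
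\[
\|f_n-g\|_{L^1(\nu)}=\int(f_n-g)^+d\nu+\int(g-g_n)\,d\nu\longrightarrow0 .
\]
As $B$ is closed, $g\in B$. This proves (a1).

\smallskip
\emph{(U)$\Rightarrow$(a2) for purely atomic $\mu$}: Let $(u_n)$ be a minimizing sequence for $\ip{\cdot}{w_R}$ in $\A$. There are countably many atoms, and $(u_n)$ is bounded on each. So every subsequence has a further subsequence that converges a.e.\ to some $u$. By (\ref{eq:holder}), the mass of $u_n^\alpha$ outside a large finite union of atoms is small, uniformly for large $n$. Hence $u\in\Sp$, the convergence holds in $V$, and $u\in\A$. By Fatou's lemma $u$ is a minimizer. Uniqueness then forces the whole sequence to converge to it.

\smallskip
\emph{(b2)$\Rightarrow$(b1)}: For $w\ge0$ in $L^{\alpha/(\alpha-1)}(\mu)$, put $h(w)=\sup_{u\in\A}\ip{u}{w}$. This function is Lipschitz. If $w$ is a positive multiple of $w_R$ for an admissible $R$, let $a_w\in\A$ be the maximizer. By (b2) and (\ref{eq:mazur}), for each $\epsilon>0$ there is $\gamma(\epsilon)\in(0,1)$ such that, for all these $w$ and all $u\in\A$,
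\begin{equation}
\label{eq:gamma}
\ip{u}{w}\ge(1-\gamma(\epsilon))h(w)\quad\Longrightarrow\quad\|u-a_w\|\le\epsilon .
\end{equation}
Since $\|u-a_w\|\le2$, it follows that
\begin{equation}
\label{eq:affine}
\|u-a_w\|\le\epsilon+\frac{2}{\gamma(\epsilon)}\Big(1-\frac{\ip{u}{w}}{h(w)}\Big).
\end{equation}
The left side is convex in $u$, the right side is affine, and both are continuous. So (\ref{eq:affine}) holds on the closed convex hull $K$ of $\A$ in $L^\alpha(\mu)$. This hull is weakly compact.

Let $u_0,u_1\in\A$ have midpoint $m$, with $\|u_0-u_1\|>2\epsilon$. Let $K^-$ be the set of functions in $L^\alpha(\mu)$ that are dominated by a member of $K$. It is convex. It is also closed, being the sum of a weakly compact set and a weakly closed cone. So there is a largest $t_*\in[1,1/\|m\|]$ with $t_*m\in K^-$. Choose $u_*\in K$ with $u_*\ge t_*m$.

For $t>t_*$, strictly separate $tm$ from $K^-$. The separating functional $w$ is bounded above on $K^-$, so $w\ge0$, and
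\begin{equation}
\label{eq:sep}
t\ip{m}{w}>h(w).
\end{equation}
Both sides are continuous in $w$. We may therefore take $w$ bounded and supported on a set of finite measure. It is then a positive multiple of some $w_R$, and $R$ is admissible because $h(w)\ge\ip{m}{w}>0$.

One of $u_0,u_1$ is at distance more than $\epsilon$ from $a_w$. By (\ref{eq:gamma}), $\ip{m}{w}\le(1-\gamma(\epsilon)/2)h(w)$. With (\ref{eq:sep}) this gives $t>1+\gamma(\epsilon)/2$ for every $t>t_*$, and hence $t_*\ge1+\gamma(\epsilon)/2$.

Also, $\ip{u_*}{w}\ge(t_*/t)h(w)$ by (\ref{eq:sep}). Apply (\ref{eq:affine}) to $u_*$ with any $\epsilon'>0$ to get
\[
\inf_{u\in\A}\|u_*-u\|\le\epsilon'+\frac{2}{\gamma(\epsilon')}\Big(1-\frac{t_*}{t}\Big).
\]
Let $t\downarrow t_*$ and then $\epsilon'\downarrow0$. Since $\A$ is closed, $u_*\in\A$. We have $u_*\ge(1+\gamma(\epsilon)/2)m$, and (b1) follows in view of (\ref{eq:mazur}).

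\smallskip
\emph{(U)$\Rightarrow$(b2) for finite $\X$}: Discard the null points and the points where all members of $\A$ vanish. The ratio $\ip{u}{w}/h(w)$ is unaffected by this, and by scaling $w$. So we may let $w$ range over the compact simplex, on which $h$ is continuous and positive. Suppose that (b2) fails for some $\epsilon$. Since $\A$ is compact, there are $w_n\to w$ and $u_n\to u$, with $u_n\in\A$ and $a_{w_n}\to a$, such that $\ip{u_n}{w_n}/h(w_n)\to1$ and $V(u,a)\ge\epsilon$. Then $u$ and $a$ both maximize $\ip{\cdot}{w}$ on $\A$, contrary to (U).
\end{IEEEproof}

Two examples show the limits of the theorem. In both, $\mu$ is the counting measure and $\A=\{u_t\colon|t|\le1\}$, which is compact.

\begin{example}[The exponent in (\ref{eq:stab}) is the best possible]
Let $\alpha<1$ and $\X=\{1,2,3\}$. Put
\[
b(t)=1-\frac{(1+t)^\alpha+(1-t)^\alpha}{2},\qquad
u_t=\big(2^{-1/\alpha}(1+t),\ 2^{-1/\alpha}(1-t),\ b(t)^{1/\alpha}\big).
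\]
Each coordinate of $u_t$ is convex in $t$, so $\E$ is convexlike. Neither $\E$ nor its set of escorts is convex: an equal mixture of the two endpoints has equal first and second coordinates and a positive third one, which no member has. For uniform $R$, the projection is at $t=0$. As $t\to0$,
\[
V(u_t,u_0)\sim\frac{\alpha|t|}{2},\qquad
\ip{u_t-u_0}{w_R}^\alpha=3^{1-\alpha}b(t)\sim3^{1-\alpha}\,\frac{\alpha(1-\alpha)}{2}\,t^2 .
\]
So the two sides of (\ref{eq:stab}) have the same order.
\end{example}

\begin{example}[Finiteness is needed in the last assertion of (b)]
\label{ex:two}
Let $\alpha>1$, $\X=\mathbb{Z}\setminus\{0\}$, and $u_t(x)=[2^{-|x|-1}(1+t/x)]^{1/\alpha}$. For every $R$, the function $t\mapsto\ip{u_t}{w_R}$ is continuous and strictly concave, so (U) holds. But $u_t(x)/u_0(x)\to1$ as $|x|\to\infty$ for every $t$, so there is no positive gain.
\end{example}

\section{Example: Forward $\Ia$-Projection for a Graphical Model}
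\label{sec:graph}

In this section $\alpha>1$. Let $G$ be a graph on $\{1,\dots,n\}$ with maximal cliques $C_1,\dots,C_k$. Let $(\X,\mu)$ be the product of arbitrary probability spaces $(\X_v,\mu_v)$, $1\le v\le n$. For a set $T$ of vertices, $x_T$ denotes the coordinates in $T$, and $\mu_T$ the corresponding product measure. A function \emph{factorizes} if it equals $\prod_i\psi_i(x_{C_i})$ for finite measurable $\psi_i\ge0$. The graphical model $\F_G$ is the set of all $P$ whose density factorizes. Note that $p$ factorizes if and only if $\hat p^\alpha$ does. Since $\mu\in\F_G$, every $R$ is admissible.

The graph is \emph{chordal} if it has no induced cycle of length four or more.

\begin{theorem}
\label{thm:graph}
Let $\alpha>1$.

(a) Suppose that $G$ is chordal and $\alpha>k$. Then $\F_G$ is escort-closed and uniformly convexlike. Every $R$ has a unique projection $Q$ on $\F_G$, and
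\[
\Ia(P,R)\ge\Ia(Q,R)+c\,V(P,Q)^2,\qquad P\in\F_G,
\]
where $c>0$ depends only on $\alpha$ and $k$.

(b) Suppose that $G$ is not chordal or that $\alpha\le k$. Then there are finite sets $\X_v$, with uniform $\mu_v$, for which (U) fails both for $\F_G$ and for its closure.
\end{theorem}

\begin{remark}
With $s=1-1/\alpha$, we have $\Ia(P,R)=D_s(R'\|P')/(\alpha-1)$. So the theorem also describes the fitting of a graphical model by R\'enyi divergence of order $s$, with threshold $s>1-1/k$. For product measures on finite alphabets this threshold is known. Lapidoth and Pfister \cite{LP} proved, for two factors, that the problem is convex when $s\ge1/2$ and not in general when $s<1/2$. Tomamichel and Hayashi \cite{TH} obtained uniqueness for $k$ factors when $s>1-1/k$, and also studied Markov chains of length three. Inequality (\ref{eq:prod}) below is the $k$-factor form of the Cauchy--Schwarz step in \cite{LP}. The general graphs, the general state spaces, and the constant that does not depend on the state spaces appear to be new.
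\end{remark}

The maximal cliques of a chordal graph can be arranged in a \emph{junction tree}, that is, a tree in which the cliques containing any given vertex form a subtree \cite[Ch.~2]{Lau}. Number the cliques so that $C_1,\dots,C_i$ form a subtree for each $i$. Put
\[
S_i=C_i\cap(C_1\cup\dots\cup C_{i-1}),\qquad T_i=C_i\setminus S_i .
\]
For $i>1$, the set $S_i$ lies in one earlier clique. Thus $T_i\neq\emptyset$, by maximality. An \emph{$i$-th kernel} is a function $\kappa_i(x_{C_i})\ge0$ with $\int\kappa_i\,d\mu_{T_i}=1$ for all $x_{S_i}$. We write $f_T$ for the marginal of a density $f$ on $T$. The following facts are standard.

\begin{lemma}
\label{lem:kernel}
Let $G$ be chordal, and let $f,g$ be probability densities that factorize.
\begin{itemize}
\item[(a)] There are kernels with $f=\kappa_1\cdots\kappa_k$, and they satisfy $f_{C_i}=f_{S_i}\kappa_i$.
\item[(b)] If $g=\lambda_1\cdots\lambda_k$ is such a representation of $g$ and $V_i(x_{S_i})=\frac12\int|\kappa_i-\lambda_i|\,d\mu_{T_i}$, then
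\[
\frac12\int|f-g|\,d\mu\le\sum_i\int fV_i\,d\mu .
\]
\item[(c)] The factorizing probability densities form a closed subset of $L^1(\mu)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:kernel}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:graph}]
(a) Every member of $\Sp$ is integrable, since $\mu$ is finite. So $\F_G$ is escort-closed by Lemma~\ref{lem:kernel}-(c). Take $u_0,u_1\in\A$, and write $f=u_0^\alpha=\prod_i\kappa_i$ and $u_1^\alpha=\prod_i\lambda_i$. Put $\theta=k/\alpha<1$ and $\sigma_i=M_\theta(\kappa_i,\lambda_i)$. H\"older's inequality with $k$ factors on a two-point space gives
\begin{equation}
\label{eq:prod}
\frac{u_0+u_1}{2}\le\prod_{i=1}^k\Big(\frac{\kappa_i^{\theta}+\lambda_i^{\theta}}{2}\Big)^{1/k}=(\sigma_1\cdots\sigma_k)^{1/\alpha}.
\end{equation}
The right side factorizes, and it remains to bound its norm. Let $Z_0=1$ and $Z_i=\int\sigma_1\cdots\sigma_i\,d\mu$. Lemma~\ref{lem:mean} gives $\int\sigma_i\,d\mu_{T_i}\le1-c_\theta V_i^2$. Moreover $\sigma_j\ge2^{-\alpha/k}\kappa_j$. Hence
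\[
Z_{i-1}-Z_i\ge c_\theta\int\sigma_1\cdots\sigma_{i-1}V_i^2\,d\mu
\ge c_\theta2^{-\alpha}\int\kappa_1\cdots\kappa_{i-1}V_i^2\,d\mu
=c_\theta2^{-\alpha}\int fV_i^2\,d\mu .
\]
Sum over $i$, and use the Cauchy--Schwarz inequality and Lemma~\ref{lem:kernel}-(b). We obtain
\[
1-Z_k\ge\frac{c_\theta}{k2^\alpha}\,V(u_0,u_1)^2 .
\]
The function $u=(\sigma_1\cdots\sigma_k/Z_k)^{1/\alpha}$ belongs to $\A$, and $Z_k^{-1/\alpha}\ge1+(1-Z_k)/\alpha$. By (\ref{eq:prod}), $\F_G$ has gain $\eta(\epsilon)=c_\theta\epsilon^2/(\alpha k2^\alpha)$. The remaining assertions follow from Theorem~\ref{thm:main}-(b) and Proposition~\ref{prop:key}-(b), since $V\le1$.

\smallskip
(b) Rescale $\mu$ to be the counting measure. If $R$ is uniform on a set $H$, a projection maximizes $\sum_{x\in H}\hat p(x)$. Permutations of the individual alphabets $\X_v$ preserve $\F_G$ and its closure. A unique projection must therefore be invariant under those that preserve $H$.

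\emph{Case 1: $G$ is chordal and $\alpha\le k$.} Here $\F_G$ is closed. Let $\X$ be the group $\{-1,1\}^n$, and let $\chi_i(x)=\prod_{v\in C_i}x_v$. Consider the subgroups
\[
H=\{\chi_1=\dots=\chi_k\},\qquad H_0=\{\chi_1=\dots=\chi_k=1\}.
\]
As each $T_i$ is nonempty, the characters $\chi_i$ are independent. So $|H_0|=2^{n-k}$ and $|H|=2|H_0|$.

We claim that $x\mapsto x_C$ maps $H$ onto $\{-1,1\}^C$ for each maximal clique $C$. If not, some character $\prod_{v\in J}x_v$ with $\emptyset\ne J\subset C$ is trivial on $H$. It then equals $\prod_{i\in I}\chi_i$ for a nonempty set $I$ of even size. Take the smallest subtree of the junction tree that contains the $C_i$, $i\in I$. It has two distinct leaves $C_a,C_b$, with $a,b\in I$. By maximality, $C_a$ has a vertex $v_a$ that is not in its neighbor in the subtree. All cliques containing $v_a$ lie on the same side as $C_a$ of the edge to that neighbor. In particular $v_a$ lies in only one $C_i$ with $i\in I$, so $v_a\in J$. In the same way we find $v_b\in J$. The two sides in question are disjoint, so no clique contains both $v_a$ and $v_b$. This contradicts $J\subset C$ and proves the claim.

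Let $R$ be uniform on $H$. A unique projection would be invariant under translation by $H$. By the claim its clique marginals would be uniform, and by Lemma~\ref{lem:kernel}-(a) it would be uniform on $\X$. But the uniform measure on $H_0$ also lies in $\F_G$. The values of $\sum_{x\in H}\hat p(x)$ for these two measures have ratio
\[
\frac{2|H_0|\,2^{-n/\alpha}}{|H_0|^{1-1/\alpha}}=2^{1-k/\alpha}\le1 .
\]
So the second measure is at least as good as the first, and (U) fails.

\emph{Case 2: $G$ is not chordal.} Relabel the vertices so that $1,\dots,\ell$ is an induced cycle, $\ell\ge4$. Choose $N\ge3$ with $(1-\frac1{2N})^{\alpha-1}>\frac12$. Take $\X_1=\{0,1\}$ and $\X_2=\dots=\X_\ell=\mathbb{Z}_N$, and let the other alphabets be single points. A function now factorizes exactly when it is a product over the edges of the cycle. Write $[s,i,j]$ for the point $(s,i,j,\dots,j)$. Define two disjoint sets of size $2N$ by
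\[
H=\{[s,i,i+s]\colon s\in\{0,1\},\ i\in\mathbb{Z}_N\},\qquad
\tilde H=\{[s,i,i+1-s]\colon s\in\{0,1\},\ i\in\mathbb{Z}_N\}.
\]
On each edge of the cycle, every pair of values occurs equally often in $H$ and in $\tilde H$. So all factorizing functions, and their limits, satisfy
\begin{equation}
\label{eq:binomial}
\prod_{x\in H}u(x)=\prod_{x\in\tilde H}u(x).
\end{equation}

Let $R$ be uniform on $H$. The maps
\[
x\mapsto(x_1,x_2+1,\dots,x_\ell+1),\qquad x\mapsto(1-x_1,-x_2,1-x_3,\dots,1-x_\ell)
\]
preserve $H$ and generate a group that is transitive on it. The normalized density $u$ of a unique projection would thus be a constant $b$ on $H$. By (\ref{eq:binomial}) and the inequality of arithmetic and geometric means, $\sum_{x\in\tilde H}u(x)^\alpha\ge2Nb^\alpha$. Hence $4Nb^\alpha\le1$, and
\begin{equation}
\label{eq:sym}
\sum_{x\in H}u(x)\le2^{-1/\alpha}(2N)^{1-1/\alpha}.
\end{equation}
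To do better, identify $\mathbb{Z}_N$ with the integers $0,\dots,N-1$. The density proportional to
\[
\mathbf{1}\{x_3=\dots=x_\ell\}\exp\big\{-t\big[(x_3-x_2)^2+2x_1x_2-2x_1x_\ell+x_1^2\big]\big\}
\]
factorizes. At $[s,i,j]$ the expression in square brackets equals $(j-i-s)^2$. As $t\to\infty$, this density tends to the uniform one on $2N-1$ points of $H$, and $\sum_{x\in H}\hat p(x)\to(2N-1)^{1-1/\alpha}$. By the choice of $N$, this limit exceeds the bound in (\ref{eq:sym}). So $u$ is not optimal, either in $\F_G$ or in its closure, and (U) fails for both.
\end{IEEEproof}

\section{Projections on a Decreasing Sequence of Sets}
\label{sec:nested}

Kumar and Sundaresan \cite[Sec.~VII, item 6]{KS} asked whether the projections and the optimal values converge along a decreasing sequence of closed convex sets. Borwein and Lewis \cite{BL} had studied this for Shannon entropy. The answer is yes, and convexity is not needed.

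\begin{corollary}
Let $\E_1\supset\E_2\supset\cdots$ be escort-closed, with intersection $\E$. Suppose that the $\E_n$ are convexlike if $\alpha<1$, and have a common gain if $\alpha>1$. Then $\Ia(\E_n,R)\uparrow\Ia(\E,R)$ for every $R$. If the limit is finite, then $R$ has a unique projection $Q$ on $\E$, and its projections $Q_n$ on $\E_n$ satisfy $V(Q_n,Q)\to0$.
\end{corollary}

\begin{IEEEproof}
The values $d_n=\Ia(\E_n,R)$ increase to some $d\le\Ia(\E,R)$, and we may assume $d<\infty$. The sets $\{\hat p\colon P\in\E_n,\ \Ia(P,R)\le d\}$ are closed and decreasing, and the $n$-th one contains $\hat q_n$. Since $d_n\to d$, their diameters tend to $0$ by Proposition~\ref{prop:key}. Their intersection is therefore a single point $\hat q$, and $\hat q_n\to\hat q$. So $Q$ is the only member of $\E$ with $\Ia(Q,R)\le d$.
\end{IEEEproof}

By Proposition~\ref{prop:convex}, this covers the sets considered in \cite{KS}.

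\section{Concluding Remarks}
\label{sec:end}

Three questions are not settled here.
\begin{enumerate}
\item For $\alpha<1$ and $\mu$ not purely atomic, we do not know whether (U) alone makes an escort-closed set convexlike. The Hilbert space examples of \cite{BS} suggest that it may not.
\item For $\alpha>1$ on an infinite alphabet, Theorem~\ref{thm:main} characterizes stability that is uniform in $R$. Stability for each $R$ separately is weaker, as the compact set in Example~\ref{ex:two} shows. We have no geometric description of it.
\item Theorem~\ref{thm:graph}-(b) uses alphabets that grow with $\alpha$ when $G$ is not chordal. For such a graph and fixed finite alphabets, the set of $\alpha$ for which (U) holds on the closure of $\F_G$ remains to be found. Theorem~\ref{thm:main}-(b) reduces this to a pointwise domination problem.
\end{enumerate}

\appendix

\subsection{Proof of Lemma \ref{lem:mean}}
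\label{app:mean}
The function $\Gamma(z)=M_\theta(1+z,1-z)$ is continuous on $[-1,1]$. For $z\ne0$, the strict power mean inequality shows that $\Gamma(z)-1$ has the sign of $\theta-1$. Near $0$ we have $\Gamma(z)=1+\frac{\theta-1}{2}z^2+o(z^2)$. Hence $|\Gamma(z)-1|\ge c_\theta z^2$ on $[-1,1]$ for some $c_\theta>0$. Put $z=(f-g)/(f+g)$, and integrate against the probability density $(f+g)/2$. The mean of $\Gamma(z)$ is $\int M_\theta(f,g)$. The mean of $|z|$ is $v$, so the mean of $z^2$ is at least $v^2$.

\subsection{Proof of Proposition \ref{prop:convex}}
\label{app:convex}
The first assertion is implicit in the proof of \cite[Th.~8]{KS}. Let $P_n\in\E$ and $\hat p_n\to u\in\Sp$. Pass to a subsequence that converges a.e. By Fatou's lemma, $0<\int u\,d\mu\le\liminf_n1/\|p_n\|$. So $\|p_n\|\to c<\infty$ along a further subsequence, and $p_n\to cu$ in $L^\alpha(\mu)$. Then $cu$ is the density of a member of $\E$, which means that $u\in\A$.

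If $\E$ is convex, the midpoint $m$ of $u_0,u_1\in\A$ is a multiple of the density of a member of $\E$. So $m/\|m\|\in\A$. By Lemma~\ref{lem:mean}, $\|m\|\ge1$ when $\alpha<1$. When $\alpha>1$ and $V(u_0,u_1)\ge\epsilon$, the same lemma gives
\[
\|m\|^{-1}\ge(1-c_{1/\alpha}\epsilon^2)^{-1/\alpha}\ge1+c_{1/\alpha}\epsilon^2/\alpha .
\]

\subsection{Proof of Lemma \ref{lem:kernel}}
\label{app:kernel}
(a) Let $f=\prod_i\psi_i$. The coordinates in $T_k$ occur only in $\psi_k$. Put $Z(x_{S_k})=\int\psi_k\,d\mu_{T_k}$. Let $\kappa_k=\psi_k/Z$ where $0<Z<\infty$, and $\kappa_k=1$ elsewhere. The function $\psi_k$ vanishes a.e.\ on $\{Z=0\}$. Since $f$ is integrable, $\prod_{i<k}\psi_i$ vanishes a.e.\ on $\{Z=\infty\}$. So
\[
f=\kappa_k\cdot Z\mathbf{1}\{Z<\infty\}\prod_{i<k}\psi_i .
\]
Absorb $Z\mathbf{1}\{Z<\infty\}$ into an earlier factor whose clique contains $S_k$, and repeat. This gives the kernels. Integrating out $T_k,\dots,T_{i+1}$ leaves $\kappa_1\cdots\kappa_i$, from which $f_{C_i}=f_{S_i}\kappa_i$ follows.

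(b) Write
\[
f-g=\sum_i\kappa_1\cdots\kappa_{i-1}(\kappa_i-\lambda_i)\lambda_{i+1}\cdots\lambda_k .
\]
Integrating out $T_k,\dots,T_i$ in this order shows that the $i$-th term has $L^1$ norm $2\int\kappa_1\cdots\kappa_{i-1}V_i\,d\mu=2\int fV_i\,d\mu$.

(c) Let $\pi$ be any probability density. Define kernels by $\lambda_i=\pi_{C_i}/\pi_{S_i}$ where $0<\pi_{S_i}<\infty$, and $\lambda_i=1$ elsewhere. Put $g=\prod_i\lambda_i$. For any factorizing probability density $f$, part (a) gives
\[
2\int fV_i\,d\mu=\int|f_{C_i}-f_{S_i}\lambda_i|\,d\mu
\le\int|f_{C_i}-\pi_{C_i}|\,d\mu+\int|\pi_{S_i}-f_{S_i}|\,d\mu\le2\int|f-\pi|\,d\mu .
\]
By (b), $\int|f-g|\,d\mu\le2k\int|f-\pi|\,d\mu$. If $\pi$ is a limit of such densities $f$, then $\pi=g$, and $\pi$ factorizes.

\end{document}
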